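# Lower Bounds for Edit Distance Enumerators of Codes with a Single Parity Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear congruence code with modulus $m$ has a Hamming distance enumerator that is a sum of $m^2$ products. Nozaki obtained this formula from an identity that also holds for the insertion/deletion and Levenshtein distances. This paper shows that neither of these distances admits a comparable formula, even for $m=2$, where the code has a single parity check. Formulas of this type covering all lengths up to $n$ need $2^{\Omega(n^{1/5})}$ terms. Under the exponential time hypothesis, computing the enumerator of such a code of length $n$ takes time $2^{\Omega(n^{1/5})}$ in the worst case. Under the same hypothesis, the optimal dependence on $d$ for computing the coefficients up to distance $d$ is $2^{\Theta(d)}$.

## I. Introduction

Many codes for insertions and deletions, such as the Varshamov–Tenengolts (VT) codes, are defined by a congruence. Bibak and Milenkovic [1] placed several of them in the class of binary linear congruence (BLC) codes and found their weight enumerators.

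Nozaki [2] studied the distance enumerator, which counts pairs of codewords by their distance. His identity reduces this enumerator, for any distance, to an extended enumerator of the whole space. For the Hamming distance and a linear congruence, the latter factors over the coordinates. This gives an algorithm polynomial in the length and the modulus. Other distances were left as future work.

The results for edit distances are more limited. Bar-Lev, Etzion and Yaakobi [3] found the average size of a ball for one deletion and one insertion. Banerjee et al. [4] bounded the average list size of VT codes under two insertions or two deletions. Bilardi and Schimd [5] computed the mean Levenshtein distance of the whole space in exponential time.

Hardness results are known for the minimum Hamming distance [6] and the weight enumerator [7] of linear codes. They require many parity checks, because the MacWilliams identity makes bounded redundancy easy. We know of no earlier lower bound for edit distance enumerators at bounded redundancy.

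This paper proves such bounds for one parity check. We give an unconditional bound on the size of formulas and conditional bounds on running time. The difficulty is that the code contains at least half of all words, so a reduction cannot prescribe the words being compared. We instead use pairs that have two extreme alignments at once. Such pairs are piecewise periodic. The repeated word stores a truth assignment, and the parity check tests that assignment whenever the period changes.

Several tools are standard: banded and greedy alignment [8], Levenshtein automata [9], the rank method [10], and interpolation between counting instances [11]. The case of period two appears in [3] in the form of alternating segments.

Section II fixes the terminology. Section III states the bounds and derives them from two lemmas, which Section IV establishes. Section V lists the remaining questions.

## II. Definitions and Notations

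### A. Notations

Words are binary, and $\bar c=1-c$ for a letter $c$. We write $|w|$ for the length of $w$, $\oplus$ for addition modulo 2, and $\mathbb I\{\cdot\}$ for an indicator. The *rotation* of $w_1w_2\cdots w_q$ is $w_2\cdots w_qw_1$. Logarithms have base 2.

### B. Codes and Distance Enumerators

For $h\in\mathbb Z^n$, let
$$\mathrm{BLC}_a(n,m,h)=\{x\in\{0,1\}^n : h\cdot x\equiv a \pmod m\}.$$
For $h\in\{0,1\}^n$, we call $P(h)=\mathrm{BLC}_0(n,2,h)$ a *single parity-check code*.

The insdel distance is the least number of insertions and deletions transforming one word into another. The Levenshtein distance also allows substitutions. Throughout, $\mathrm{dist}$ is either one of these two *edit distances*. Both are unchanged when a common first or last letter is removed. The distance enumerator of a code $T$ is
$$\mathcal D(T;z)=\sum_{x,y\in T}z^{\mathrm{dist}(x,y)}=\sum_i D_i(T)z^i .$$
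We write $\mathcal D_{\rm H}$ for the Hamming version.

**Example 1.** The codes $P(110)$ and $P(101)$ both have Hamming enumerator $4+4z+4z^2+4z^3$. Their insdel enumerators are $4+4z^2+6z^4+2z^6$ and $4+6z^2+4z^4+2z^6$, respectively.

### C. Product Formulas and Complexity Assumptions

For $m=2$ and $a=0$, [2, Cor. 1] reads
$$\mathcal D_{\rm H}(P(h);z)=\frac14\sum_{u,v=\pm1}\prod_{i=1}^n\bigl(1+u^{h_i}z+v^{h_i}z+(uv)^{h_i}\bigr).\tag{1}$$

**Definition 1.** A *product formula of width $R$* for length $n$ is an identity
$$\mathcal D(P(h);z)=A_1(h_1;z)A_2(h_2;z)\cdots A_n(h_n;z)$$
valid for all $h\in\{0,1\}^n$ and $z\in\mathbb C$. Each $A_i$ is a matrix with at most $R$ rows and $R$ columns, whose entries are arbitrary complex functions of $h_i$ and $z$.

A sum of $R$ scalar products is a special case, so (1) has width 4. Transfer matrix formulas with $R$ states are also covered.

The exponential time hypothesis (ETH) says that, for some $\varepsilon>0$, 3-SAT on $p$ variables cannot be decided in time $O(2^{\varepsilon p})$. By the sparsification lemma [12], the same then holds, with a smaller $\varepsilon$, for formulas with at most $p$ variables and $p$ clauses.

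The assumption $\mathrm{FPT}\ne\mathrm W[1]$ is equivalent to the following statement [13]. No algorithm decides whether a graph on $v$ vertices has a clique of size $c$ in time $f(c)v^{O(1)}$, with $f$ computable.

## III. Lower Bounds for Single Parity-Check Codes

### A. Main Results and Corollary

Each statement holds for both edit distances. The first needs no complexity assumption.

**Theorem 1.** There is $\varepsilon>0$ such that the following holds for all large $n$. If product formulas of width $R$ exist for all lengths up to $n$, then $R\ge 2^{\varepsilon n^{1/5}}$.

**Theorem 2.** Consider the problem of computing $D_0(P(h)),\dots,D_d(P(h))$ from $h\in\{0,1\}^n$ and $d\le2n$.

1. Under ETH, there is $\varepsilon>0$ such that no algorithm solves it in time $2^{\varepsilon(d+n^{1/5})}n^{O(1)}$. Moreover, no algorithm computes $\mathcal D(P(h);z)$ in time $O(2^{\varepsilon n^{1/5}})$.
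2. If $\mathrm{FPT}\ne\mathrm W[1]$, it has no polynomial time algorithm.

A standard dynamic program matches the dependence on $d$, up to the constant in the exponent.

**Proposition 1.** The coefficients $D_0,\dots,D_d$ of any BLC code can be computed in time $2^{O(d)}m^2(n\log m)^{O(1)}$, for $m\ge2$ and $h$ reduced modulo $m$.

The whole-space enumerator used in [2] is
$$\mathcal E(h;z,u,v)=\sum_{x,y\in\{0,1\}^n}z^{\mathrm{dist}(x,y)}u^{h\cdot x}v^{h\cdot y}.$$

**Corollary 1.** If $\mathrm{FPT}\neq\mathrm W[1]$, then $\mathcal E$ cannot be computed in polynomial time, even for $h\in\{0,1\}^n$ and $u,v=\pm1$.

### B. Proofs

From now on, $k\ge2$ is a power of two, and
$$N(h)=D_0(P(h))+\dots+D_{2k}(P(h)).$$
Section IV proves the following two lemmas.

**Lemma 1.** There are words $f,f'$ of length $O(k^5)$ such that the matrix $[N(fgg'f')]$, indexed by $g,g'\in\{0,1\}^{2k}$, has rank at least $4^k/k^{O(1)}$.

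**Lemma 2.** Let $\varphi_1,\dots,\varphi_K$ be Boolean functions of $p$ variables, each given by a truth table on at most $\rho$ of them. Let $k\ge p+2K+2$. Their simultaneous satisfiability can be decided in time $2^{K+O(\rho)}k^{O(1)}$ using $2^Kk^{O(1)}$ queries to $N$. Each query has length at least $k$ and at most $O(k^5+4^\rho k^3)$.

*1) Proof of Theorem 1:* Choose $k=\Theta(n^{1/5})$ so that the words $fgg'f'$ have length at most $n$. Cut the product formula between $g$ and $g'$. For each $z$, this shows that $[\mathcal D(P(fgg'f');z)]$ has rank at most $R$.

The enumerators have degree at most $2n$. By interpolation, the matrix in Lemma 1 is a linear combination of $2n+1$ such matrices. Hence $(2n+1)R\ge4^k/k^{O(1)}$. ∎

*2) Proof of Theorem 2:* Use the least admissible $k$ in Lemma 2.

Given a 3-CNF formula with at most $p$ variables and $p$ clauses, divide its clauses into groups of at most $\lceil(\log p)/3\rceil$. We can take $\rho\le\log p+3$, $K=O(p/\log p)$ and $k=O(p)$. The reduction takes time $2^{o(p)}$, and its queries have $d=O(p)$ and $n=O(p^5)$. Either algorithm in part 1 would therefore decide the formula in time $2^{O(\varepsilon p)+o(p)}$. For small $\varepsilon$, this contradicts ETH.

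For part 2, encode $c$ vertices of a $v$-vertex graph by $p=c\lceil\log v\rceil$ bits. For each pair, use one function testing that both names are valid and the vertices are adjacent. Then $K=\binom c2$ and $\rho=2\lceil\log v\rceil$. A polynomial time algorithm for $N$ would decide the clique problem in time $2^{O(c^2)}v^{O(1)}$. ∎

*3) Proof of Proposition 1:* Read the pairs $(x_i,y_i)$ in order. After step $i$, store both partial checksums and the last $d+1$ letters of both words. Also store
$$\min\{d+1,\mathrm{dist}(x_1\cdots x_j,\;y_1\cdots y_{j'})\}$$
for $\max(j,j')=i$ and $|j-j'|\le d$.

Outside this band the truncated value is $d+1$, so the usual edit distance recurrence [8] updates these data. Neighboring values differ by at most one. Hence there are $m^22^{O(d)}$ states, and it suffices to count the inputs reaching each state. ∎

*4) Proof of Corollary 1:* The identity of [2] gives $\mathcal D(P(h);z)=\frac14\sum_{u,v=\pm1}\mathcal E(h;z,u,v)$. Apply Theorem 2. ∎

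## IV. Pairs at Edit Distance at Most $2k$

Section IV-A develops linear combinations of values of $N$ that isolate periodic pairs. Sections IV-B and IV-C use them to prove Lemmas 1 and 2.

### A. Properties

The lemmas of this subsection are proved in the Appendix.

Identify a word $h$ with a monomial in two non-commuting variables, writing $t$ for 0 and $s$ for 1. Functions of words extend linearly to polynomials in $s,t$ over $\mathbb Q$. Define
$$\Lambda(\Phi)=N\bigl((t-2)\,\Phi\,(t-2)\bigr).$$

For a set $\mathcal S$ of pairs of words and $\theta\in\{0,1\}^2$, define
$$W^\theta_{\mathcal S}(h)=\sum_{(x,y)}(-1)^{\sum_i h_i(\theta_1x_{i+1}+\theta_2y_{i+1})}.$$
The sum is over pairs in $\mathcal S$ of length $|h|+2$ that differ in both their first and their last letters.

Let $\mathcal K$ be the set of equal-length pairs at distance at most $2k$. An unchecked common end letter has two possible values and does not affect the distance. The factors $t-2$ therefore remove exactly the pairs with a common end letter. Expanding the two parity constraints gives
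$$\Lambda(\Phi)=\frac14\sum_\theta W^\theta_{\mathcal K}(\Phi),\qquad W^{01}_{\mathcal K}=W^{10}_{\mathcal K}.\tag{2}$$

**Two extreme alignments.** Order the set
$$V=\{(a,b,c)\in\mathbb Z_{\ge0}^3: 2\max(a,b)+c\le2k\}$$
coordinatewise, requiring $c=0$ for the insdel distance. The coordinates count deletions, insertions and substitutions.

Extend $x$ and $y$ by infinitely many zeros. We say that $(a,b,c)$ *matches at time $\ell$* if $x_{\ell+a+c}=y_{\ell+b+c}$. For $V'\subseteq V$, let $\mathcal S(V')$ consist of the equal-length pairs admitting a sequence $v_1\le v_2\le\cdots$ in $V'$ in which each $v_\ell$ matches at time $\ell$.

Let $V_A$ and $V_B$ consist of the elements comparable with $(k,0,0)$ and $(0,k,0)$, respectively. Put $\mathcal A=\mathcal S(V_A)$ and $\mathcal B=\mathcal S(V_B)$. Thus $\mathcal A$ performs its deletions first, and $\mathcal B$ its insertions first. Define
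$$F(t)=\Bigl[t^{6k}(t-2)\prod_{q=1}^{2k-1}(t^q-1)\Bigr]^{3|V|+1},$$
which has degree $O(k^5)$.

**Lemma 3.** For all polynomials $\Phi,\Phi'$ and all $\theta$,
$$W^\theta_{\mathcal K}(\Phi F\Phi')=-W^\theta_{\mathcal A\cap\mathcal B}(\Phi F\Phi').$$

**An automaton for $\mathcal A\cap\mathcal B$.** A state is $(e,f,w)$, where $1\le e,f\le2k-1$ and $w=YX$ with
$$|Y|=\min(e,2k-e),\qquad |X|=\min(f,2k-f).$$
On reading a pair of letters $(\xi,\eta)$, update $(e,Y)$ by the first applicable rule.

1. If $Y$ begins with $\xi$, remove that letter.
2. If $e<k$, increase $e$ by one and remove nothing.
3. Remove the shortest prefix of $Y$ ending in $\xi$, and increase $e$ by its length minus one. Reject if there is no such prefix.

Then append $\eta$ to $Y$. Update $(f,X)$ in the same way, with $\xi$ and $\eta$ exchanged.

The *level* of a state is $e+f$. Exactly one transition from each state preserves the level. It reads the first letters of $Y$ and $X$, and it rotates $w$. All other transitions raise the level and are called *jumps*. In a run without jumps, the two input words are prefixes of $(YX)^\infty$ and $(XY)^\infty$.

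A state is *low* if $e,f\le k$, and *central* if $e=f=k$. In a low state, $|w|$ equals the level. A run ending in a low state visits only low states.

Let $M$ be the matrix counting transitions. Put $M^\theta(t)=M$, and obtain $M^\theta(s)$ by weighting each transition by $(-1)^{\theta_1\xi+\theta_2\eta}$. Extend $M^\theta$ multiplicatively and linearly.

Let the row vector $\alpha$ indicate the states $(1,1,01)$ and $(1,1,10)$. Let the column vector $\beta$ count the non-rejecting transitions with $\xi\ne\eta$ from each state.

**Lemma 4.** $W^\theta_{\mathcal A\cap\mathcal B}(\Phi)=\alpha M^\theta(\Phi)\beta$.

The next lemma controls the two ends of a run.

**Lemma 5.** There are polynomials $L_0,\dots,L_{2k-2}$ in $t$, of degree $O(k^3)$, with the following properties.

1. For $2\le q\le2k$, the vector $\mu_q=\alpha L_{q-2}(M)$ vanishes below level $q$ and is nonnegative on level $q$. It is positive at every low state of level $q$ with a nonconstant word.
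2. The vector $\nu=L_{2k-2}(M)\beta$ vanishes above level $2k$. On central states, it is nonnegative, invariant under rotation, and positive for nonconstant words.

Since $k$ is a power of two, all roots of $t^k+1$ have order $2k$. Thus $t^k+1$ is coprime to $F$, whereas $t^k-1$ divides $F$. Hence $F$ has a multiple $G$ of degree $O(k^5)$ satisfying
$$G(t)\equiv t^{2k-1}-t^{k-1}\pmod{t^{2k}-1}.\tag{3}$$
Put $\Omega=s\,G(t)\,s\,L_{2k-2}(t)$. The extended Euclidean algorithm computes $G$ and the $L_r$ in time $k^{O(1)}$.

**Lemma 6.** Suppose that, for every $\theta$, the vector $\alpha M^\theta(\Psi)$ vanishes at all low states that are not central. Then
$$\Lambda(\Psi\Omega)=-\sum_{w:\,w_1\ne w_{k+1}}\bigl(\alpha M^{10}(\Psi)\bigr)(k,k,w)\;\nu(k,k,w).\tag{4}$$

Finally, a difference of just two words can test an arbitrary function of several stored bits.

**Lemma 7.** Let $2\le q<2k$. Let $\varphi:\{0,1\}^q\to\{0,1\}$ be a function of at most $\rho$ of the differences $w_i\oplus w_{i+1}$, $1\le i<q$. In time $2^{O(\rho)}q^{O(1)}$ one can construct words $g^+,g^-$ of equal length $O(4^\rho q^2)$ such that $B=g^+-g^-$ has the following properties.

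1. For every $\theta$, an entry of $M^\theta(B)$ between low states vanishes if both have level $q$ or both have level $q+1$.
2. Let $(e,f,w)$ and $(e',f',w')$ be low states, with $e+f=q$ and $(e',f')\in\{(e+1,f),(e,f+1)\}$. The corresponding entry of $M^{10}(B)$ is a positive constant times
$$\varphi(w)\;\mathbb I\{w_q=w_1\}\;\mathbb I\{w'=w_2\cdots w_q\bar w_1w_1\}.$$

### B. Rank Bound

*Proof of Lemma 1:* For $g,g'\in\{0,1\}^{2k}$, take $\Psi=L_{2k-2}(t)gg'$. By Lemma 5, Lemma 6 applies. A run from level at least $2k$ to a central state has no jump, so
$$\Lambda(\Psi\Omega)=-\sum_{w:\,w_1\ne w_{k+1}}(-1)^{g\cdot w}\,\mu_{2k}(k,k,w)\,\nu(k,k,w)\,(-1)^{g'\cdot w}.$$
Every $w$ in this sum is nonconstant and thus has positive weight. Since characters are linearly independent, this matrix in $(g,g')$ has rank $2^{2k-1}$.

Expanding the polynomials in $t$ writes it as a linear combination of $k^{O(1)}$ matrices $[N(fgg'f')]$ with $|f|,|f'|=O(k^5)$. One of them has the required rank. ∎

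### C. Algorithm

*Proof of Lemma 2:* Put $q_0=2k-K$. A word $w$ of length $q_0$ represents the assignment
$$u_i=w_{K+i}\oplus w_{K+i+1}\qquad(1\le i\le p).$$
For $0\le j\le K$, define
$$w^{(j)}=w_{j+1}\cdots w_{q_0}\,\bar w_1w_1\cdots\bar w_jw_j .$$
Then $u_i$ is the difference of letters $K+i-j$ and $K+i-j+1$ of $w^{(j)}$.

If some $\varphi_j$ is identically zero, answer "unsatisfiable". Otherwise proceed as follows.

1. For $j=1,\dots,K$, construct $B_j$ by Lemma 7 with $q=q_0+j-1$, regarding $\varphi_j$ as a function of $w^{(j-1)}$.
2. Put $\Psi=L_{q_0-2}(t)B_1\cdots B_K$.
3. Compute $\Lambda(\Psi\Omega)$ by expanding it and querying $N$.
4. Answer "satisfiable" exactly when the result is nonzero.

The expansion has $2^Kk^{O(1)}$ monomials. Their lengths are $O(k^5+4^\rho k^3)$, and they exceed $k$ because $t^{6k}$ divides $G$. This gives the stated cost.

For correctness, expand an entry of $\alpha M^\theta(\Psi)$ at a low state over the states before and after each $B_j$. In a nonzero term, their levels satisfy
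$$q_0\le\lambda_0\le\dots\le\lambda_K\le2k.$$
Lemma 7(1) excludes $\lambda_{j-1}=\lambda_j=q_0+j-1$. Induction gives $\lambda_j\ge q_0+j$, so the last state is central and Lemma 6 applies.

Lemma 7(1) also excludes $\lambda_{j-1}=\lambda_j=q_0+j$. Backward induction from $\lambda_K=2k$ now gives $\lambda_j=q_0+j$ for every $j$.

Consequently, Lemma 7(2) describes all the factors $B_j$ in (4). The successive words are $w^{(0)},\dots,w^{(K)}$ for some $w$. Thus $-\Lambda(\Psi\Omega)$ is a sum of nonnegative terms, each containing the factor
$$\mathbb I\{w_{q_0}=w_1=\dots=w_K\}\;\mathbb I\{w_{K+1}\ne w_{K+k+1}\}\prod_{j=1}^K\varphi_j(u).\tag{5}$$
If there is no satisfying assignment, the sum is zero.

Conversely, let $u$ be satisfying. Our choice of $k$ gives $K+p+1<K+k+1<q_0$. We can therefore represent $u$ by a word with $w_1=\dots=w_{K+1}=w_{q_0}=0$ and $w_{K+k+1}=1$. For this word, (5) equals one. By Lemma 5, the states $(k-K+j,k,w^{(j)})$ then give a positive term. ∎

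## V. Conclusion and Future Works

The product formula of [2] has no polynomial-size counterpart for the insdel or Levenshtein distance, even at modulus 2. Under ETH, the coefficients up to distance $d$ require time exponential in $d$, which matches the standard algorithm up to the constant in the exponent.

These are worst-case bounds over $h$. They do not decide the complexity of a fixed family such as the VT codes. The reduction makes subexponentially many queries, so it does not prove NP-hardness. It is also open whether the exponent $1/5$ can be raised to 1.

## Appendix

### Proof of Lemma 3

*Step 1: decomposition of $\mathcal K$.* We first show that $\mathcal K=\mathcal S(V)$. Given an alignment of cost at most $2k$, continue it along the appended zeros. Let $v_\ell$ count the operations before its $\ell$th match. The alignment has equally many insertions and deletions, so $v_\ell\in V$.

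Conversely, take a matching sequence for words of length $n$, with $v_n=(a,b,c)$. It aligns $x0^{a+c}$ with $y0^{b+c}$ at cost at most $a+b+c$. Equalizing the two suffixes costs $|a-b|$. Removing them gives $\mathrm{dist}(x,y)\le2\max(a,b)+c\le2k$.

Let $V_C=V\setminus\{(k,0,0),(0,k,0)\}$ and $\mathcal C=\mathcal S(V_C)\setminus(\mathcal A\cup\mathcal B)$. Every chain in $V$ lies in $V_A$, $V_B$ or $V_C$. Hence
$$W^\theta_{\mathcal K}=W^\theta_{\mathcal A}+W^\theta_{\mathcal B}+W^\theta_{\mathcal C}-W^\theta_{\mathcal A\cap\mathcal B}.$$
It remains to show that the first three terms vanish on $\Phi F\Phi'$.

*Step 2: a triangular transfer matrix.* To recognize $\mathcal S(V')$, start with $U=V'$. At each time, replace $U$ by the upward closure in $V'$ of its matching elements. The pair belongs to $\mathcal S(V')$ exactly when $U$ is nonempty after time $n$. The set $U$ never grows, and it is unchanged exactly when all its minimal elements match.

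For $\mathcal A$ or $\mathcal B$, use this one set as a control state, discarding runs in which it becomes empty. For $\mathcal C$, use all three sets. Discard runs in which the set for $V_C$ becomes empty, and accept when the other two are empty at the end.

In addition, store a window of $2k$ letters of each word. Step $\ell$ appends the letters at position $\ell+2k$, updates the control state, and drops the letters at position $\ell$. The initial windows are arbitrary and the final windows are zero. Attach the signs and the two end conditions to the dropped letters.

For fixed words $g,g'$, this gives $W^\theta_{\mathcal S}(gt^Tg')=\alpha'Z^T\beta'$, where $Z$ counts transitions. The matrix $Z$ is block triangular by the total size of the sets, which takes at most $3|V|+1$ values. A transition preserving this size preserves the control state. It therefore suffices to show that the polynomial in brackets in the definition of $F$ annihilates the block $Z_\sigma$ of each control state $\sigma$.

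*Step 3: the diagonal blocks.* An entry of $Z_\sigma^T$ counts pairs of length $T+2k$ with prescribed first and last $2k$ letters. Every minimal element in $\sigma$ must match at times $1,\dots,T$. Assume $T\ge6k$, and call $a-b$ the *offset* of $(a,b,c)$.

Suppose all minimal elements have the same offset $\kappa$. The constraints are $x_i=y_{i-\kappa}$ on an interval, and they pair every unprescribed letter with exactly one other letter. Increasing $T$ by one adds one free pair and preserves the conditions at the ends. Thus $Z_\sigma^{T+1}=2Z_\sigma^T$.

Otherwise we are recognizing $\mathcal C$, because $V_A$ and $V_B$ are chains. A minimal element of the set for $V_C$ has offset $\kappa$ with $|\kappa|<k$. Another minimal element has offset $\kappa'\ne\kappa$, and $q=|\kappa-\kappa'|<2k$.

The two constraints force both words to have period $q$ on positions $2k+1,\dots,T$. This interval has length at least $2k+q$. Lengthening it by one period therefore preserves the set of factors of length $2k+1$ of the pair. This gives a bijection between the solutions for $T$ and for $T+q$. Thus $Z_\sigma^{T+q}=Z_\sigma^T$. ∎

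### Proof of Lemma 4

Since $V_A$ is a chain, a matching sequence exists exactly when always choosing the least available matching element succeeds. This choice is a scan with pointers $i$ in $x$ and $j$ in $y$, both starting at 1. Equal letters advance both pointers. The first $k$ mismatches advance only $i$, and the next $k$ advance only $j$. A further mismatch is a failure. After $e$ mismatches, $i-j=\min(e,2k-e)$.

Let $x,y$ have length $n$ and differ at both ends. If the $2k$th mismatch occurs while $i\le n$, the pointers meet, and the scan fails by position $n$.

Otherwise, $i$ reaches $n+1$ after $e<2k$ mismatches. At most $\max(k-e,0)$ later mismatches advance $i$. Every other mismatch occurs at a new one of the $\min(e,2k-e)$ unread letters of $y$. The total is at most $2k$, so the scan succeeds.

When $i$ first reaches $r+1$, record the mismatch count $e$ and the unread word $Y=y_j\cdots y_r$. For $r=1$, these are $1$ and $y_1$. They evolve by rules 1–3, and rejection corresponds exactly to the $2k$th mismatch. The symmetric statement holds for $\mathcal B$ and $(f,X)$. Finally, $\alpha$ and $\beta$ account for the first and last pairs of letters. ∎

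### Proof of Lemma 5

The matrix $M$ is block triangular with fewer than $4k$ levels. Its diagonal blocks are permutation matrices with cycles of length at most $2k$. Hence it is annihilated by
$$\prod_{q=1}^{2k}(t^q-1)^{4k}=(t-1)^{8k^2}\Delta(t),\qquad\Delta(1)\ne0.$$
Choose $E$ of degree $O(k^3)$ with $E\equiv1$ modulo $(t-1)^{8k^2}$ and $E\equiv0$ modulo $\Delta$. Put $L_r=(t-1)^rE$.

*Claim.* Let $u,v$ be nonnegative vectors such that every run from the support of $u$ to that of $v$ has at most $r$ jumps. Then $uL_r(M)v\ge0$, with strict inequality exactly when some such run has $r$ jumps.

To see this, note that $a_T=uM^Tv$ is $O(T^r)$. It is a sum of terms $p_\zeta(T)\zeta^T$ over roots of unity, so every polynomial $p_\zeta$ has degree at most $r$. The matrix $E(M)$ projects onto the generalized eigenspace of 1. Therefore $p_1(T)=\sum_j\binom Tj uL_j(M)v$, and
$$\sum_{i<T}a_i=uL_r(M)v\,\frac{T^{r+1}}{(r+1)!}+O(T^r).$$
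If all runs have fewer than $r$ jumps, the left side is $O(T^r)$. If one has $r$ jumps, inserting full rotation cycles in its $r+1$ stages makes the left side $\Omega(T^{r+1})$. This proves the claim.

Levels range from 2 to $4k-2$, so the claim gives all the vanishing and nonnegativity statements. It also shows that $(M-I)\nu=L_{2k-1}(M)\beta$ vanishes on level $2k$. Since $\nu$ vanishes above that level, this is rotation invariance.

For positivity, we need runs whose jumps each raise the level by one. Up to rotation, such a jump by rule 2 inserts $\bar c$ before a letter $c$. Rule 3 can delete $c$ from a factor $c\bar c$, provided that the relevant word $Y$ or $X$ has length at least two. Rotating beforehand lets us apply these operations at any cyclic position.

A nonconstant cyclic word of length at least three has a letter $c$ occurring at least twice. Deleting $c$ from a factor $c\bar c$ leaves it nonconstant. Repeating this reduces it to $01$ or $10$.

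Reversing these deletions gives a run from an initial state to any low state with a nonconstant word. Performing them gives a run from any central state with a nonconstant word to $(2k-1,2k-1,01)$ or its rotation, where $\beta>0$. These runs have the required numbers of jumps. ∎

### Proof of Lemma 6

Put $\gamma^\theta=M^\theta(sGs)\nu$. No transition leads from a state that is not low to a low state, and states that are not low have words shorter than $2k$. By block triangularity, the rows of $F(M)$ at these states vanish. So does $\gamma^\theta$.

From a central state, any jump leads above level $2k$, where $\nu=0$. Only rotations contribute, so we may replace $G$ by the right side of (3). These rotations read $w_i$ in the first word and $w_{i+k}$ in the second, with indices modulo $2k$. Rotation invariance gives
$$\gamma^\theta(k,k,w)=\nu(k,k,w)\bigl(1-(-1)^{(\theta_1+\theta_2)(w_1+w_{k+1})}\bigr).$$
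This is zero for $\theta=00$ and $\theta=11$. For $\theta=10$, it is $2\nu(k,k,w)\,\mathbb I\{w_1\ne w_{k+1}\}$. Combining (2) with Lemmas 3 and 4 gives (4). ∎

### Proof of Lemma 7

*Construction.* Put $Q=q(q+1)$ and $\tau_0=2Q+1$. Let $I\subseteq\{1,\dots,q-1\}$ index the differences used by $\varphi$, and regard $\varphi$ as a function of those differences. Define
$$J=\{\tau_0,\ \tau_0+q^2-1\}\cup\{\tau_0+i:i\in I\}\subseteq(2Q,3Q].$$
For $\delta\in\{0,1\}^J$, put
$$\psi(\delta)=\delta_{\tau_0}\,\delta_{\tau_0+q^2-1}\,\varphi\bigl((\delta_{\tau_0+i})_{i\in I}\bigr).$$
Its Fourier expansion is
$$2^{|J|}\psi(\delta)=\sum_{S\subseteq J}c_S(-1)^{\sum_{j\in S}\delta_j},$$
with integers $|c_S|\le2^{|J|}$. Since $\psi(0)=0$, we have $\sum_Sc_S=0$.

Let $g_S$ be the block of length $4Q$ with ones exactly at $j$ and $j-Q$ for $j\in S$. Form $g^+$ by concatenating $c_S$ copies of each $g_S$ with $c_S>0$. Form $g^-$ from $-c_S$ copies of each $g_S$ with $c_S<0$. Append $00$ to both. The two words have the same length $O(4^\rho Q)$.

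*Property 1.* A run without jumps at level $q$ or $q+1$ reads two words of period $Q$. Its sign is $+1$ under both $g^+$ and $g^-$, so its contributions cancel.

*Property 2.* A relevant run has exactly one jump, say at step $i$. Let $YX$ be the state word just before it. If $e$ increases, the first input word continues from position $i$ as $(\bar Y_1YX)^\infty$. If $f$ increases, it continues as $(Y\bar X_1X)^\infty$.

Put $\tau=i$ in the first case and $\tau=i+e$ in the second. Extend $w$ periodically to all integer indices. In both cases, the first input word is a prefix of $x^\tau$, where
$$x^\tau_j=w_j\ \ (j<\tau),\qquad x^\tau_\tau=\bar w_\tau,\qquad x^\tau_j=x^\tau_{j-q-1}\ \ (j>\tau).$$
The final state word consists of the next $q+1$ letters of $x^\tau$. It depends on $\tau$ only modulo $Q$, and we denote it by $w'(\tau)$.

Measure positions from the start of a block. Its sign is $(-1)^{\sum_{j\in S}\delta^\tau_j}$, where $\delta^\tau_j=x^\tau_j\oplus x^\tau_{j-Q}$. The word $x^\tau$ has period $q$ before $\tau$ and period $q+1$ from $\tau-q$ onward. Hence
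$$\delta^\tau_j=1\quad\Longrightarrow\quad j-Q+q<\tau\le j.\tag{6}$$
Thus a block can have negative sign only if $\tau\in(Q,3Q]$ in that block. Each such $\tau$ comes from exactly one run with the prescribed type of jump.

The runs for $g^+$ and $g^-$ are the same, so we may subtract one from every sign. The required entry is therefore
$$\sum_{\substack{Q<\tau\le3Q\\ w'(\tau)=w'}}\ \sum_Sc_S\Bigl((-1)^{\sum_{j\in S}\delta^\tau_j}-1\Bigr)=2^{|J|}\sum_{\substack{Q<\tau\le3Q\\ w'(\tau)=w'}}\psi(\delta^\tau).$$
By (6), the first factor of $\psi$ forces $\tau\le\tau_0$, and the second forces $\tau\ge\tau_0$.

For $\tau=\tau_0$, the word $x^\tau$ continues from $\tau_0$ as $(\bar w_1w)^\infty$. Consequently,
$$\delta_{\tau_0}=1,\qquad \delta_{\tau_0+q^2-1}=\bar w_1\oplus w_q,\qquad \delta_{\tau_0+i}=w_i\oplus w_{i+1}\quad(1\le i<q).$$
So $\psi(\delta^{\tau_0})=\varphi(w)\,\mathbb I\{w_q=w_1\}$. After the last block, the state word is $\bar w_1w$. The two appended zeros rotate it to $w_2\cdots w_q\bar w_1w_1$. ∎
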